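\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,latexsym}
\newtheorem{prp}{Proposition}
\newtheorem{thm}[prp]{Theorem}
\newtheorem{cor}[prp]{Corollary}
\newtheorem{lem}[prp]{Lemma}
\newenvironment{pf}{\noindent{\it Proof. }}{\hfill$\Box$\smallbreak}
\newenvironment{pf*}[1]{\smallbreak\noindent{\it #1}}{\hfill$\Box$\smallbreak}
\newcounter{remark}
\newenvironment{rmk}{\addtocounter{remark}{1}\smallbreak\noindent
  {\em Remark \theremark.}}{\smallbreak}
\newcommand{\realR}{\mathbb{R}}
\DeclareMathOperator{\abs}{abs}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{An Exact Condition for Scalable Dual Control of Networks with Long-range Couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An unknown linear network with measured state is to be controlled by a centralized, deterministic adaptive controller. The controller knows a bound $\beta^2$ on the solution of the Riccati equation and an entrywise bound $\beta M$ on the system matrices. Here $M$ is symmetric, with unit diagonal and entries in $[0,1]$, and it may be dense.

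We prove that the optimal worst-case $\ell_2$-gain is bounded over a family of networks, for every $\beta$, if and only if the spectral norm of the entrywise minimum of $M$ and $\varepsilon$ tends to zero with $\varepsilon$, uniformly over the family. On a $d$-dimensional lattice where the coupling bounds decay as distance to the power $-s$, the gain is bounded for $s>d$. For $s\le d$ and $\beta\ge48$ it grows exponentially with the number of nodes. For a graph whose largest neighborhood has $D\ge2$ nodes, and fixed $\beta\ge6$, the logarithm of the gain is of order between $D$ and $D\log^2D$. The upper bounds are achieved by certainty equivalence with spatially shaped excitation.
\end{abstract}

\section{Introduction}
The idea that an input must both regulate and inform goes back to Feldbaum \cite{feldbaum}. Self-tuning regulators \cite{aw} made adaptation practical, while examples like those in \cite{rohrs} showed how easily unmodeled dynamics can destabilize an adaptive loop. One response was to ask for a single controller with finite $\ell_2$-gain for every plant in a given set \cite{cusumano,mr,vinnicombe,rantzer21}. Minimax problems of this kind have recently been solved exactly for some special classes \cite{rantzer26,ho}.

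Rantzer \cite{source} introduced the set $\mathcal M_\beta$ of plants with Riccati solution bounded by $\beta^2$. He proved a perturbation bound for certainty equivalence control on this set and outlined how excitation could turn it into a robustness guarantee. Neither the set nor the bound involves the dimension. This raises the question of when the adaptive loop can also have a gain that does not depend on the dimension.

Some structure is needed, since the cost of learning a general system is exponential in its dimension \cite{ch}. A nearly matching upper bound for fully actuated systems is given in \cite{cghm}. For networks with a known graph, \cite{yhw} constructs a distributed input-to-state stabilizing controller, assuming a known disturbance bound and a convex set of controllable models. Gain bounds for open loop stable buffer networks are derived in \cite{rrk}, and \cite{zaker} treats infinite networks using local data-based certificates and a small gain condition. When the model is known, the theory also covers couplings that decay with distance without vanishing \cite{bpd,mj}.

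This paper determines which symmetric entrywise bounds on the couplings allow a size-independent gain on $\mathcal M_\beta$ for every $\beta$. The plants may be dense, unstable, underactuated and uncontrollable, and no bound on the disturbances is known. For sparse networks we also determine the logarithm of the optimal gain, for every graph, up to logarithmic factors in the degree.

Several tools are borrowed. Pulses of increasing size, and inputs hidden by orthogonality, come from \cite{ch,cghm}. Probing many columns of a matrix at once goes back to \cite{cpr}, and the coloring used for this is from \cite{kreutzer}. The finite horizon estimate is in the style of \cite{gr}, conjugation with slowly varying weights is the method of \cite{ct}, and the norm in Lemma~\ref{lem:signs} is from \cite{ms}.

\section{Notation}
The Euclidean norm is $|x|$, the spectral norm is $\|A\|$, and $|x|_P^2=x^\top Px$. The symbol $\preceq$ refers to the semi-definite order, while $\le$ between vectors or matrices is entrywise. We write $\abs(A)$ for the entrywise absolute value, $a\circ v$ for the entrywise product, and $M\wedge\varepsilon$ for the matrix with entries $\min(M_{ij},\varepsilon)$. Recall that $\abs(X)\le Y$ implies $\|X\|\le\|Y\|$. Component $i$ of a signal $x_t$ is $x_t^i$, and $e_i$ is the $i$th unit vector. The letter $C$ denotes positive numbers that depend only on $\beta$ and may change from line to line.

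\section{Excitation Profiles}
Consider the chain
\begin{align*}
  x^1_{t+1}&=u_t^1,& x^{i+1}_{t+1}&=\pm2x^i_t+u^{i+1}_t,& x_0&=e_1,
\end{align*}
with $n$ nodes and one unknown sign per link. If the signs were known, the state could be brought to zero in one step. Suppose instead that they are unknown and that the controller leaves the nodes ahead of the transient at rest, so $u_t^j=0$ for $j>t+2$. At time $t$, the sign of the link out of node $t+1$ has not yet influenced the data, and one of its two values gives $|x_{t+1}^{t+2}|\ge2|x_t^{t+1}|$. The state therefore reaches $2^{n-1}$ in the worst case.

Hence nodes must be excited before the transient arrives. Exciting all of them at the amplitude of the transient costs a factor $\sqrt n$, so the amplitude has to be shaped.

A \emph{coupling matrix} is a symmetric matrix $M\in[0,1]^{n\times n}$ with unit diagonal. Put $\mu:=\|M\|\ge1$. A vector $a\ge0$ is called a \emph{profile} if
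\begin{align}
  Ma\le2\mu a.
\label{eqn:profile}
\end{align}
Sums of profiles are profiles. Define
\begin{align*}
  \Psi:=\Big(I-\frac{M}{2\mu}\Big)^{-1}=\sum_{j=0}^\infty\Big(\frac{M}{2\mu}\Big)^j.
\end{align*}
For every $y\ge0$, the vector $\Psi y$ is a profile with
\begin{align}
  y&\le\Psi y,&|\Psi y|&\le2|y|.
\label{eqn:Psi}
\end{align}
Thus any state is dominated by a profile of comparable norm. By \eqref{eqn:profile}, the domination persists, up to a constant factor per step, under all dynamics bounded by a multiple of $M$.

\section{Problem formulation}
\label{sec:problem}
The plant is
\begin{align}
  x_{t+1}&=Ax_t+Bu_t+w_t,&t&\ge0,
\label{eqn:state}
\end{align}
where $A,B\in\realR^{n\times n}$. Larger subsystems are represented by several nodes, and missing actuators by zero columns in $B$.

Let $\beta>1$. As in \cite{source}, the set $\mathcal M_\beta$ consists of all pairs $(A,B)$ for which
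\begin{align}
  P=\min_K\left[I+K^\top K+(A+BK)^\top P(A+BK)\right]
\label{eqn:Ric}
\end{align}
has a solution $P\succ0$ with $I+[A\;\,B]^\top P[A\;\,B]\preceq\beta^2I$. In particular, $I\preceq P\preceq\beta^2I$ and $\|A\|,\|B\|\le\beta$. Conversely, if some feedback achieves $\sum_t(|x_t|^2+|u_t|^2)\le\pi|x_0|^2$ for $w=0$ and all $x_0$, then
\begin{align}
  1+\pi\big\|[A\;\,B]\big\|^2\le\beta^2\quad\Longrightarrow\quad(A,B)\in\mathcal M_\beta.
\label{eqn:member}
\end{align}

Given a coupling matrix $M$, let $\mathcal M_\beta(M)$ be the set of pairs in $\mathcal M_\beta$ such that
\begin{align}
  \abs(A)&\le\beta M,&\abs(B)&\le\beta M.
\label{eqn:envelope}
\end{align}
A controller is a sequence of deterministic maps $(x_0,\ldots,x_t)\mapsto u_t$. \emph{Define $\gamma_\beta(M)$ as the infimum of all $\gamma$ for which one controller achieves
\begin{align}
  \sum_{s=0}^{t}\left(|x_s|^2+|u_s|^2\right)\le\gamma^2\Big(|x_0|^2+\sum_{s=0}^{t-1}|w_s|^2\Big)
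\label{eqn:gain}
\end{align}
for all $(A,B)\in\mathcal M_\beta(M)$ and all $x_0$, $w$ and $t$.}

The lower bounds will apply to all controllers. The upper bounds use a periodic controller of the form below. Its parameters are integers $H,L,m$ depending only on $\beta$ (see Lemma~\ref{lem:ce}), a number of pulses $p$, and a ratio $g\ge\kappa$, where
\begin{align*}
  \nu&:=2\beta\mu,&\kappa&:=(3\nu)^{L+1}.
\end{align*}
Set $\tau:=p(L+1)$, $\Lambda:=\kappa g^p$ and $k:=\lceil\log_2(8\Lambda)\rceil$. The period is $T:=\tau+mk$, and time is counted from the start of the current period.
\begin{enumerate}
\item \emph{Excitation.} Let $a:=\Psi\abs(x_0)$. At the times $t_c:=(c-1)(L+1)$, apply
\begin{align}
  u_{t_c}&=g^c\,a\circ v_c,&c&=1,\ldots,p,
\label{eqn:pulse}
\end{align}
where the vectors $v_c\in[-1,1]^n$ are chosen causally as specified in the Appendix. At all other times $t<\tau$, apply $u_t=0$.
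\item \emph{Estimation.} With $z_t:=[x_t^\top\;u_t^\top]^\top$, form
\begin{align*}
  \Sigma&=\sum_{t<\tau}z_tz_t^\top,&\hat\Sigma&=\sum_{t<\tau}x_{t+1}z_t^\top.
\end{align*}
Let $[\hat A\;\,\hat B]$ minimize $\tr(\Theta\Sigma\Theta^\top-2\hat\Sigma\Theta^\top)$ over the convex set of all $\Theta=[A\;\,B]$ satisfying \eqref{eqn:envelope} and $\|A\|,\|B\|\le\beta$.
\item \emph{Certainty equivalence.} Starting from $P=I$, iterate the right hand side of \eqref{eqn:Ric} $H$ times with $(\hat A,\hat B)$ in place of $(A,B)$. Let $\hat K=K_H(\hat A,\hat B)$ be the last minimizer. Apply $u_t=\hat Kx_t$ for $\tau\le t<T$.
\end{enumerate}
The estimate does not have to be stabilizable.

\section{Main Results}
The main theorem shows that the optimal gain is governed by the collective strength of the weak couplings.

\begin{thm}
Let $M$ be a coupling matrix of any size and let $0<\varepsilon\le1$.

(a) For every $\beta>1$ there is a number $C$, depending only on $\beta$, such that $\|M\wedge\varepsilon\|\le(2\|M\|)^{-C}$ implies
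\begin{align}
  \gamma_\beta(M)\le\exp\left(\varepsilon^{-C}\right).
\label{eqn:upper}
\end{align}
The bound is achieved by a controller of the form in Section~\ref{sec:problem}.

(b) If $\beta\ge14$ and $\|M\wedge\varepsilon\|\ge48/\beta$, then
\begin{align}
  \gamma_\beta(M)\ge\frac13\exp\left(10^{-7}\,\frac{\|M\wedge\varepsilon\|}{\varepsilon}\right).
\label{eqn:lower}
\end{align}
\label{thm:main}
\end{thm}

\begin{rmk}
Theorem~1 of \cite{source} assumes that the estimate is close to $[A\;\,B]$ in norm. This cannot be enforced here. Uncontrollable modes cannot be excited, and a very small disturbance can falsify the data at nodes where the profile is small. Lemma~\ref{lem:ce} instead requires accuracy only along reachable directions, and only at the nodes where the excitation dominates the disturbance. The controller never needs to know which nodes these are.
\end{rmk}

Call a family $\mathcal F$ of coupling matrices \emph{scalable} if $\sup_{M\in\mathcal F}\gamma_\beta(M)<\infty$ for every $\beta>1$. The two parts of Theorem~\ref{thm:main} combine into an exact criterion.

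\begin{cor}
A family $\mathcal F$ of coupling matrices is scalable if and only if
\begin{align}
  \lim_{\varepsilon\to0}\;\sup_{M\in\mathcal F}\|M\wedge\varepsilon\|=0.
\label{eqn:criterion}
\end{align}
\label{cor:iff}
\end{cor}

\begin{cor}
Let $\chi:\mathbb Z^d\to[0,1]$ be even, with $\chi(0)=1$. Consider the matrices $M_{ij}=\chi(i-j)$ on the cubes $\{1,\ldots,r\}^d$, $r\ge1$, which have $n=r^d$ nodes. This family is scalable if and only if $\sum_j\chi(j)<\infty$.

In particular, let $\chi(j)=(1+\|j\|_\infty)^{-s}$. If $s>d$, then $\gamma_\beta(M)$ is bounded in $n$ for every $\beta>1$. If $0\le s\le d$ and $\beta\ge48$, then $\gamma_\beta(M)\ge\frac13\exp(10^{-7}n)$.
\label{cor:lattice}
\end{cor}

For sparse networks the dependence on the degree can be determined almost exactly.

\begin{thm}
Let $M$ be a coupling matrix with entries in $\{0,1\}$ and largest row sum $D\ge2$. For every $\beta>1$, a controller of the form in Section~\ref{sec:problem} achieves
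\begin{align}
  \gamma_\beta(M)\le\exp\left(CD\log^2D\right),
\label{eqn:graph}
\end{align}
where $C$ depends only on $\beta$. If $\beta\ge6$, then $\gamma_\beta(M)\ge2^{D-1}$. Moreover, for every integer $q\ge2$ there is a tree with $D=2q+2$ such that $\gamma_\beta(M)\ge q^{q/2}$ for all $\beta\ge6$.
\label{thm:graph}
\end{thm}

\begin{rmk}
The trees show that at least one logarithmic factor is needed in \eqref{eqn:graph}. The theorem also shows why Corollary~\ref{cor:lattice} cannot be obtained by applying the small gain theorem to the sparse class of range $R$. That class has gain exponential in $R^d$, while the bound on the neglected couplings is only polynomially small in $R$.
\end{rmk}

The upper bounds give robustness margins that are also independent of the size.

\begin{cor}
Under the assumptions of Theorem~\ref{thm:main}(a) or Theorem~\ref{thm:graph}, let $\gamma$ be the right hand side of \eqref{eqn:upper} or \eqref{eqn:graph}, respectively. Apply the corresponding controller to
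\begin{align*}
  x_{t+1}=A_tx_t+B_tu_t+\Delta_t+w_t,
\end{align*}
where, for all $t$, we have $(A_t,B_t)\in\mathcal M_\beta(M)$ and
\begin{gather*}
  \big\|[A_{t+1}-A_t\;\;B_{t+1}-B_t]\big\|\le(2\gamma)^{-2},\\
  \sum_{s\le t}|\Delta_s|^2\le(4\gamma)^{-2}\sum_{s\le t}\left(|x_s|^2+|u_s|^2\right).
\end{gather*}
Then \eqref{eqn:gain} holds with $2\gamma$ in place of $\gamma$.
\label{cor:robust}
\end{cor}

\section{Concluding remarks}
For families satisfying \eqref{eqn:criterion}, certainty equivalence with designed excitation robustly stabilizes $\mathcal M_\beta(M)$ for arbitrarily large $\beta$, with size-independent bounds. For all other families, no controller has size-independent gain once $\beta$ is large. The design has the following steps:
\begin{enumerate}
  \item Fix the Riccati horizon and the required accuracy from $\beta$ alone.
  \item Find a level $\varepsilon$ below which the couplings are collectively negligible.
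  \item Excite the network along a profile, sharing pulses between inputs that interfere little.
  \item Apply the feedback long enough to remove the energy of the excitation.
\end{enumerate}
The constants are far too large for direct use, and the controller is centralized. We have not treated partial state measurements or determined the best exponent in \eqref{eqn:upper}. For the worst graph of a given degree, a factor $\log D$ remains between the exponents in Theorem~\ref{thm:graph}.

\section{Appendix: Proofs}
Given a plant $(A,B)$ and a model $(\hat A,\hat B)$, define the model errors along reachable directions by
\begin{align*}
  E_0&:=B-\hat B,&E_l&:=(A-\hat A)A^{l-1}B,\quad l\ge1.
\end{align*}
Telescoping gives
\begin{align}
  A^sB-\hat A^s\hat B&=\sum_{j=0}^s\hat A^{s-j}E_j,\label{eqn:tel1}\\
  (A^s-\hat A^s)A^lB&=\sum_{j=1}^s\hat A^{s-j}E_{j+l}.\label{eqn:tel2}
\end{align}

\begin{lem}
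For every $\beta>1$ there are positive integers $H,L,m$ and numbers $\delta\in(0,1)$ and $C_0$ with the following property. Let $(A,B)\in\mathcal M_\beta$, $\|\hat A\|,\|\hat B\|\le\beta$ and $\hat K=K_H(\hat A,\hat B)$. Let $\Omega\succ0$ be diagonal and let $\Pi$ be a diagonal projection with $I-\Pi\le2\Omega$. Suppose that
\begin{align}
  \|\Omega X\Omega^{-1}-X\|\le\delta
\label{eqn:comm}
\end{align}
whenever $X$ is one of $A,B,\hat A,\hat B$ or their transposes, and that
\begin{align}
  \|\Pi E_l\|&\le\delta,&l&=0,\ldots,L.
\label{eqn:accurate}
\end{align}
Then $\|\hat K\|\le C_0$ and, for all $y$ and all $k\ge1$,
\begin{align}
  \big|(A+B\hat K)^{mk}y\big|\le2^{-k}|y|+C_0^k|\Omega y|.
\label{eqn:contract}
\end{align}
\label{lem:ce}
\end{lem}

\begin{pf}
Let $H:=\lceil2\beta^4\rceil$, $K:=K_H(A,B)$ and $A_K:=A+BK$. Then $Kx_0$ is the first input of the undisturbed trajectory that minimizes $\sum_{t<H}(|x_t|^2+|u_t|^2)+|x_H|^2$. The minimum is at most $|x_0|_P^2\le\beta^2|x_0|^2$, so $|x_s|^2\le\beta^2|x_0|^2/H$ for some $s\in\{1,\ldots,H\}$. By \eqref{eqn:Ric}, the numbers
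\begin{align*}
  r_t:=|x_t|^2+|u_t|^2+|x_{t+1}|_P^2-|x_t|_P^2
\end{align*}
are nonnegative. Hence $r_0\le\sum_{t<s}r_t\le|x_s|_P^2\le|x_0|^2/2$. It follows that $A_K^\top PA_K\preceq P-I/2$, so
\begin{align*}
  \|A_K^s\|&\le\beta\rho^s,&\rho&:=\sqrt{1-1/(2\beta^2)}.
\end{align*}

Let $\mathcal O$ be the block column with blocks $A,\ldots,A^H$. Let $\mathcal T$ be the block lower triangular Toeplitz matrix with first block column $B,AB,\ldots,A^{H-1}B$. With $\mathcal S:=I+\mathcal T^\top\mathcal T$ and $J:=[I\;0\;\cdots\;0]$, we have
\begin{align*}
  K=-J\mathcal S^{-1}\mathcal T^\top\mathcal O,
\end{align*}
and likewise with hats. Thus $\|K\|,\|\hat K\|\le C_1$, where $C_1$ depends only on $\beta$. Choose $m$ such that
\begin{align}
  \beta\rho^m+2C_1m\beta^3\rho^{m-1}\le1/4,
\label{eqn:m}
\end{align}
and put $L:=H+m$.

Call a matrix $Y$ \emph{tame} if $\|Y\|\le C$ and $\|\Omega Y\Omega^{-1}\|\le C$. Call it \emph{small} if
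\begin{align*}
  |Yy|\le C\left(\delta|y|+|\Omega y|\right)\quad\text{for all }y.
\end{align*}
Here $\Omega$ acts blockwise on block vectors, and the constants are independent of $\delta$. A small matrix stays small when multiplied from either side by a tame one.

By \eqref{eqn:comm}, the matrices $A,B,\mathcal O,\mathcal T$, their hatted versions and all their transposes are tame. Also $\|\Omega\mathcal S\Omega^{-1}-\mathcal S\|\le C\delta\le1/2$ for sufficiently small $\delta$. Since $\|\mathcal S^{-1}\|\le1$, this gives $\|\Omega\mathcal S^{-1}\Omega^{-1}\|\le2$. The same holds for $\hat{\mathcal S}$, so $\mathcal S^{-1},\hat{\mathcal S}^{-1},K$ and $\hat K$ are tame.

For $l\le L$, the matrix $E_l$ is tame and \eqref{eqn:accurate} gives
\begin{align*}
  |E_ly|&\le\delta|y|+2|\Omega E_ly|,\\
  |E_l^\top y|&\le\delta|y|+2\|E_l\|\,|\Omega y|.
\end{align*}
So $E_l$ and $E_l^\top$ are small. By \eqref{eqn:tel1}, so are $\mathcal T-\hat{\mathcal T}$ and its transpose, and hence also $\mathcal S^{-1}-\hat{\mathcal S}^{-1}=\mathcal S^{-1}(\hat{\mathcal S}-\mathcal S)\hat{\mathcal S}^{-1}$. By \eqref{eqn:tel2}, $(\mathcal O-\hat{\mathcal O})A^lB$ is small for $l\le m$. The difference $\tilde K:=\hat K-K$ equals
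\begin{align*}
  J\big(\mathcal S^{-1}\mathcal T^\top-\hat{\mathcal S}^{-1}\hat{\mathcal T}^\top\big)\mathcal O
  +J\hat{\mathcal S}^{-1}\hat{\mathcal T}^\top(\mathcal O-\hat{\mathcal O}),
\end{align*}
so $\tilde KA^lB$ is small for $l\le m$. The identity
\begin{align*}
  A_K^lB=A^lB+\sum_{j<l}A^jBKA_K^{l-1-j}B
\end{align*}
shows that $\tilde KA_K^lB$ is small too.

Now expand $(A+B\hat K)^m=(A_K+B\tilde K)^m$. The terms with at most one factor $B\tilde K$ have total norm at most $1/4$ by \eqref{eqn:m}. Every other term contains a factor $\tilde KA_K^lB$ with $l<m$ and is therefore small. Fixing $\delta$ sufficiently small gives
\begin{align*}
  \big|(A+B\hat K)^my\big|\le|y|/2+C|\Omega y|.
\end{align*}
Since $(A+B\hat K)^m$ is tame, iteration proves \eqref{eqn:contract}.
\end{pf}

From now on, $H,L,m,\delta$ and $C_0$ are those of Lemma~\ref{lem:ce}.

\begin{lem}
Let $\omega$ and $b$ be strictly positive profiles, let $0<\theta\le1/2$, and put $f_i:=\omega_i/b_i$ and $\Omega:=\diag(f_i^\theta)$. If $\abs(X)\le\beta M$ and $\|X\|\le\beta$, then
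\begin{align}
  \|\Omega X\Omega^{-1}-X\|\le4\nu\theta.
\label{eqn:w1}
\end{align}
If in addition $M$ has entries in $\{0,1\}$, then
\begin{align}
  \|\Omega X\Omega^{-1}-X\|\le\beta(\nu^{2\theta}-1).
\label{eqn:w2}
\end{align}
\label{lem:weights}
\end{lem}

\begin{pf}
Let $Z_{ij}:=M_{ij}(f_i/f_j)^{1/2}$ and $h_i:=(b_i\omega_i)^{1/2}$. Then
\begin{align*}
  (Zh)_i&=f_i^{1/2}(Mb)_i\le2\mu h_i,\\
  (Z^\top h)_j&=f_j^{-1/2}(M\omega)_j\le2\mu h_j,
\end{align*}
so $\|Z\|\le2\mu$ by the Schur test. For $r\ge1$, convexity in the exponent gives $1-r^{-\theta}\le r^\theta-1\le2\theta r^{1/2}$. Hence $\abs(\Omega X\Omega^{-1}-X)\le2\theta\beta(Z+Z^\top)$, which proves \eqref{eqn:w1}.

For \eqref{eqn:w2}, let $\Phi:=\diag(\log f_i)$ and $\sigma:=2\log\nu$. By \eqref{eqn:profile}, $|\log f_i-\log f_j|\le\sigma$ whenever $M_{ij}=1$. For unit vectors $y,y'$, the function
\begin{align*}
  s\mapsto y^\top e^{\mathrm is\Phi}Xe^{-\mathrm is\Phi}y'
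\end{align*}
is therefore entire of exponential type at most $\sigma$. It is bounded by $\beta$ on the real axis. By Bernstein's inequality \cite[Ch.~11]{boas}, its $j$th derivative is bounded there by $\sigma^j\beta$. Evaluating the Taylor series at $s=-\mathrm i\theta$ gives \eqref{eqn:w2}.
\end{pf}

Consider next the excitation phase of one period. Besides the final model, we allow up to $L$ intermediate models, each fitted as in step~2 to the data available at some pulse time. Every such model minimizes the energy of its residuals $\hat w_t:=x_{t+1}-\hat Ax_t-\hat Bu_t$ over a set that contains the true plant. On the fitted data, this energy is therefore at most $\sum_{t<\tau}|w_t|^2$.

Let $\bar w_i$ be the largest absolute value of the $i$th component among all these residuals and $w_0,\ldots,w_{\tau-1}$. For arbitrary $\iota>0$, define the strictly positive profiles
\begin{align*}
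  \omega&:=\Psi(\bar w+\iota\mathbf 1),&b&:=a+\omega.
\end{align*}
By \eqref{eqn:Psi},
\begin{align}
  |\omega|\le C\Big(\sum_{t<\tau}|w_t|^2\Big)^{1/2}+2\iota\sqrt n.
\label{eqn:omega}
\end{align}
Call node $i$ \emph{informed} if $\omega_i\le a_i$, and let $\Pi$ be the projection onto the informed nodes. These objects are used only in the analysis.

\begin{lem}
For every plant in $\mathcal M_\beta(M)$, we have $\abs(x_t)\le\Lambda b$ for $t\le\tau$ and $\abs(u_t)\le\Lambda b$ for $t<\tau$. Every model fitted at time $c(L+1)$ or later satisfies
\begin{align}
  \abs\big(E_l(a\circ v_c)\big)&\le\frac{\kappa^2}{g}\,b,&l&=0,\ldots,L.
\label{eqn:query}
\end{align}
\label{lem:pulses}
\end{lem}

\begin{pf}
Note that $\beta Mb\le\nu b$. So if $t<\tau$ and $\abs(x_t),\abs(u_t)\le\xi b$ with $\xi\ge1$, then $\abs(x_{t+1})\le3\nu\xi b$. Since $\abs(x_0)\le b$ and $g\ge\kappa$, induction over $c$ gives $\abs(x_{t_c})\le\kappa g^{c-1}b$ and
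\begin{align*}
  \abs(x_{t_c+l})&\le(3\nu)^lg^cb,&l&=0,\ldots,L+1.
\end{align*}
This proves the first claim.

Define the response without pulse $c$ by $\bar x_0:=x_{t_c}$ and $\bar x_{l+1}:=A\bar x_l+w_{t_c+l}$. As above, $\abs(\bar x_l)\le(3\nu)^l\kappa g^{c-1}b$. For $l\le L$,
\begin{align*}
  E_lu_{t_c}=\hat w_{t_c+l}-w_{t_c+l}-(A-\hat A)\bar x_l.
\end{align*}
Hence
\begin{align*}
  \abs(E_lu_{t_c})\le\big(2+2\nu(3\nu)^L\kappa g^{c-1}\big)b\le\kappa^2g^{c-1}b.
\end{align*}
Division by $g^c$ gives \eqref{eqn:query}.
\end{pf}

\begin{lem}
Suppose that the pulses are designed so that the final model satisfies \eqref{eqn:accurate} for all plants in $\mathcal M_\beta(M)$ and all $x_0$, $w$ and $\iota$. Let $\theta\in(0,1/2]$ make the right hand side of \eqref{eqn:w1}, or of \eqref{eqn:w2} when it applies, at most $\delta$. Then \eqref{eqn:gain} holds with $\gamma=\Lambda^{C/\theta}\ge T$. This remains true if the plant is replaced by another member of $\mathcal M_\beta(M)$ at the start of each period.
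\label{lem:period}
\end{lem}

\begin{pf}
Consider one period and put $W^2:=\sum_{t<T}|w_t|^2$. Take $\Omega$ from Lemma~\ref{lem:weights}. At uninformed nodes $f_i>1/2$, so $I-\Pi\le2\Omega$. Since $M$ is symmetric, \eqref{eqn:comm} holds also for the transposes, and Lemma~\ref{lem:ce} applies. Lemma~\ref{lem:pulses} and H\"older's inequality give
\begin{align*}
  |x_\tau|&\le\Lambda|b|,&|\Omega x_\tau|&\le\Lambda|b|^{1-\theta}|\omega|^\theta.
\end{align*}
We have $\Lambda\ge\max(6,\tau)$ and $k\le C\log\Lambda$. Therefore $T$, $C_0^k$ and $\|A+B\hat K\|^j$ for $j\le mk$ are all bounded by $\Lambda^C$. By \eqref{eqn:contract},
\begin{align*}
  |x_T|\le|b|/8+\Gamma|b|^{1-\theta}|\omega|^\theta+\Gamma W
\end{align*}
with $\Gamma=\Lambda^C$. If $|b|\ge(8\Gamma)^{1/\theta}|\omega|$, the middle term is at most $|b|/8$. Otherwise it is at most $(8\Gamma)^{1/\theta}|\omega|$. Use $|b|\le2|x_0|+|\omega|$ and \eqref{eqn:omega}, and let $\iota\to0$, to get
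\begin{align}
  |x_T|\le|x_0|/2+\Lambda^{C/\theta}W.
\label{eqn:period}
\end{align}
The same estimates give
\begin{align}
  \sum_{t<T}|z_t|^2\le\Lambda^C\left(|x_0|^2+W^2\right).
\label{eqn:within}
\end{align}

The controller uses no data from earlier periods, so both inequalities hold in every period, for whichever plant is active. By \eqref{eqn:period}, the $\ell_2$-norm of the sequence $x_0,x_T,x_{2T},\ldots$ is at most $2|x_0|+2\Lambda^{C/\theta}(\sum_t|w_t|^2)^{1/2}$. Summing \eqref{eqn:within} over the periods gives \eqref{eqn:gain} on the infinite horizon. By causality, a finite horizon $t$ is covered by setting $w_s=0$ for $s\ge t$.
\end{pf}

\begin{lem}
Let $k\ge1$ and let $\mathcal U\subset\realR^n$ be a subspace of dimension at most $k$. Let $\sigma$ be uniformly distributed on $\{-1,1\}^n$. With probability at least $1-16^{-k}$, there is a vector $\zeta\in[-2,2]^n$ with $|\zeta|^2\le40k$ and $\sigma-\zeta\perp\mathcal U$.
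\label{lem:signs}
\end{lem}

\begin{pf}
Define the norm
\begin{align*}
  N(y):=\min_{y=y'+y''}\left(\|y'\|_1+\sqrt{10k}\,|y''|\right).
\end{align*}
For fixed $y$, Hoeffding's inequality applied to $y''$ shows that $\sigma^\top y>N(y)$ has probability at most $e^{-5k}$. The unit sphere of $(\mathcal U,N)$ has a $1/2$-net with at most $5^k$ points. Outside an event of probability $5^ke^{-5k}\le16^{-k}$, we have $\sigma^\top y\le1$ on the net, and hence $\sigma^\top y\le2N(y)$ on $\mathcal U$. The Hahn--Banach theorem then gives $\zeta$ with $\zeta^\top y=\sigma^\top y$ on $\mathcal U$ and $\zeta^\top y\le2N(y)$ on $\realR^n$. The bounds on $\zeta$ follow from $N(y)\le\min(\|y\|_1,\sqrt{10k}\,|y|)$.
\end{pf}

\begin{pf*}{Proof of Theorem~\ref{thm:main}(a).}
If the constant in the hypothesis is large enough, then $\varepsilon\le\|M\wedge\varepsilon\|\le1/2$ and
\begin{align}
  2\beta^{L+1}(L+1)\mu^L\|M\wedge\varepsilon\|\le\delta/2.
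\label{eqn:tail}
\end{align}
Since $\varepsilon M\le M\wedge\varepsilon$, we have $\mu\le1/\varepsilon$.

Call $(i,j)$ a strong link if $M_{ij}\ge\varepsilon$. The rows of $M\wedge\varepsilon$ have norm at most one, so every node has at most $\varepsilon^{-2}$ strong links, including the link to itself. Along a strong link, \eqref{eqn:profile} gives $a_i\le2\varepsilon^{-2}a_j$. Write $i\sim j$ if $i$ and $j$ are joined by a path of at most $L+1$ strong links. Put
\begin{align*}
  \bar M&:=2(\beta M)^{L+1},&N&:=2(2\beta\varepsilon^{-2})^{L+1}.
\end{align*}
Every node is related to at most $N$ nodes, $i\sim j$ implies $a_i\le Na_j$, and $\bar Ma\le Na$. Since $\beta M\ge I$, we also have $\abs(E_l)\le\bar M$ for $l\le L$.

To design the pulses, define
\begin{align*}
  V_{jj'}&:=\sum_{i\sim j}\bar M_{ij'}a_{j'},&j'&\ne j.
\end{align*}
Then $\sum_{j'}V_{jj'}\le\sum_{i\sim j}Na_i\le N^3a_j$. Let $q:=\lceil4N^4/\delta\rceil$. Go through the nodes in increasing order, giving node $j$ the label in $\{1,\ldots,q\}$ that minimizes the sum of $V_{jj'}$ over all $j'<j$ with that label. Assign a second label in the same way, in decreasing order and using $j'>j$. The pair of labels is the color of the node. There are $p:=q^2$ colors, and for every $j$,
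\begin{align}
  \sum_{j'\ne j\text{ of the same color}}V_{jj'}\le N^3a_j/q.
\label{eqn:color}
\end{align}
Let $v_c$ be the indicator vector of color $c$, and put $g:=8\kappa^2N^2/\delta$.

To verify \eqref{eqn:accurate}, split $E_l=E_l^{\rm near}+E_l^{\rm far}$, where the first term contains the entries with $i\sim j$. Let $S$ be the restriction of $M$ to the strong links. Then $0\le M-S\le M\wedge\varepsilon$ and
\begin{align*}
  \abs(E_l^{\rm far})\le2\beta^{L+1}\left(M^{L+1}-S^{L+1}\right).
\end{align*}
Telescoping and \eqref{eqn:tail} give $\|E_l^{\rm far}\|\le\delta/2$.

Next let $i$ be informed and $j\sim i$. Then $0<b_i\le2a_i\le2Na_j$. Row $i$ of \eqref{eqn:query}, for the color of $j$, together with \eqref{eqn:color} gives
\begin{align*}
  |(E_l)_{ij}|\,a_j\le\frac{\kappa^2b_i}{g}+\frac{N^3a_j}{q}\le\frac{\delta}{2N}\,a_j.
\end{align*}
The matrix $\Pi E_l^{\rm near}$ has at most $N$ nonzero entries in each row and column, so its norm is at most $\delta/2$. This proves \eqref{eqn:accurate}.

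Apply Lemma~\ref{lem:period} with $\theta=\delta/(4\nu)$. Each of the numbers $1/\theta$, $p$, $\kappa$ and $g$ is at most $\varepsilon^{-C}$, so \eqref{eqn:upper} follows.
\end{pf*}

\begin{pf*}{Proof of Theorem~\ref{thm:main}(b).}
Put $R:=M\wedge\varepsilon$, $\phi:=\|R\|$ and $k:=\lfloor\phi/(5\cdot10^6\varepsilon)\rfloor$. It is enough to prove $\gamma_\beta(M)^2\ge4^k/2$. This is trivial for $k=0$, so assume $k\ge1$. In particular, $\phi\ge2\varepsilon$.

For every nonempty set $\mathcal J$ of nodes, $\sum_{i,j\in\mathcal J}R_{ij}\le\phi|\mathcal J|$. Hence some $j\in\mathcal J$ has $\sum_{i\in\mathcal J}R_{ij}\le\phi$. Number the nodes by removing such nodes one at a time. The strictly lower triangular part $R'$ of $R$ then has column sums at most $\phi$. From $R=R'+R'^\top+\varepsilon I$ we get $\|R'\|\ge\phi/4$.

For a uniformly random diagonal projection $\Pi'$, the mean of $\Pi'R'(I-\Pi')$ is $R'/4$. So one such matrix has norm at least $\phi/16$. Divide it by its norm to get a matrix $F\ge0$ with
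\begin{gather*}
  \|F\|=1,\qquad F^2=0,\qquad F+F^\top\le\frac{16}{\phi}M,\\
  \sum_iF_{ij}^2\le\frac{256\,\varepsilon}{\phi}\quad\text{for all }j.
\end{gather*}
Let $A:=2(F+F^\top)$. Since $F$ occupies an off-diagonal block, $\|A\|=2$ and $A\xi=2\xi$ for some unit vector $\xi$.

Fix any controller and let $u_0,\ldots,u_{k-1}$ be its response to the states $x_t=2^t\xi$. For every $B$, these states form the closed loop trajectory up to time $k$ if $w_t:=-Bu_t$. We will find an admissible $B$ for which this disturbance is exponentially small.

Draw a random sign vector $\sigma$. For each $i$, apply Lemma~\ref{lem:signs} to the span of the $k$ vectors $(F_{ij}u_t^j)_{j=1}^n$, $t<k$. Let $(\zeta_{ij})_{j=1}^n$ be the resulting vector if there is one. Otherwise set it to zero and say that row $i$ fails. Define
\begin{align*}
  Y_{ij}&:=F_{ij}\zeta_{ij},&B&:=F\diag(\sigma)-Y.
\end{align*}
Then $\abs(B)\le3F$, so \eqref{eqn:envelope} holds because $\beta\ge48/\phi$. By the Cauchy--Schwarz inequality,
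\begin{align*}
  |Yy|^2\le40k\sum_{i,j}F_{ij}^2y_j^2\le|y|^2/400.
\end{align*}
The feedback $K=-2\diag(\sigma)$ gives $A+BK=2F^\top+2Y\diag(\sigma)$. This matrix has norm at most $2.1$, and its square has norm at most $1/2$. The cost is therefore at most $5(1+2.1^2)\frac43|x_0|^2\le37|x_0|^2$. Since $\|[A\;\,B]\|^2\le5.11$ and $\beta\ge14$, \eqref{eqn:member} shows that $(A,B)\in\mathcal M_\beta(M)$ for every $\sigma$.

We have $w_t^i=0$ unless row $i$ fails, in which case $w_t^i=-\sum_jF_{ij}u_t^j\sigma_j$. The Cauchy--Schwarz inequality and the bound $\mathbf E(\sigma^\top y)^4\le3|y|^4$ give
\begin{align*}
  \mathbf E|w_t|^2\le\sqrt{3\cdot16^{-k}}\sum_{i,j}F_{ij}^2(u_t^j)^2\le2\cdot4^{-k}|u_t|^2.
\end{align*}
With $U:=\sum_{t<k}|u_t|^2$, some $\sigma$ therefore gives $\sum_{t<k}|w_t|^2\le2\cdot4^{-k}U$. For that plant, \eqref{eqn:gain} implies
\begin{align*}
  4^k+U\le\gamma^2\left(1+2\cdot4^{-k}U\right),
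\end{align*}
so $\gamma^2\ge4^k/2$.
\end{pf*}

\begin{pf*}{Proof of Corollary~\ref{cor:iff}.}
Suppose that \eqref{eqn:criterion} holds. Since $\varepsilon M\le M\wedge\varepsilon$, the norms $\|M\|$ are bounded on $\mathcal F$. For each $\beta$, one value of $\varepsilon$ therefore satisfies the hypothesis of Theorem~\ref{thm:main}(a) for all $M\in\mathcal F$.

The supremum in \eqref{eqn:criterion} is monotone in $\varepsilon$. So if \eqref{eqn:criterion} fails, there is $\phi_0>0$ such that every $\varepsilon\in(0,1]$ has some $M\in\mathcal F$ with $\|M\wedge\varepsilon\|\ge\phi_0$. For $\beta\ge\max(14,48/\phi_0)$, the bound \eqref{eqn:lower} then tends to infinity as $\varepsilon\to0$.
\end{pf*}

\begin{pf*}{Proof of Corollary~\ref{cor:lattice}.}
We have
\begin{align*}
  \sup_r\|M\wedge\varepsilon\|=\sum_{j\in\mathbb Z^d}\min(\chi(j),\varepsilon).
\end{align*}
The row sums give one inequality, and constant test vectors with $r\to\infty$ give the other. If $\chi$ is summable, the right hand side tends to zero with $\varepsilon$ by dominated convergence. Otherwise it is infinite, since $\min(\chi(j),\varepsilon)\ge\varepsilon\chi(j)$. Corollary~\ref{cor:iff} now gives the first claim.

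The power law is summable exactly when $s>d$. For $0\le s\le d$, all entries of $M$ are at least $r^{-s}\ge1/n$. So $\|M\wedge n^{-1}\|=1$ and Theorem~\ref{thm:main}(b) applies with $\varepsilon=1/n$.
\end{pf*}

\begin{pf*}{Proof of Theorem~\ref{thm:graph}.}
Distances refer to the graph of $M$. A ball of radius $r$ has at most $D^r$ nodes, and $\mu\le D$.

\emph{Upper bound.} We first construct sign patterns. For each node $i$, let $\mathcal U_i$ be a subspace of row vectors, of dimension at most $D$, supported within distance $L+1$ of $i$. We claim that, for a number $p_0\le CD$ depending only on $D$ and $\beta$, there are vectors $v_1,\ldots,v_{p_0}\in\{-1,1\}^n$ such that
\begin{align}
  \max_c|yv_c|\ge|y|/2\quad\text{for all $i$ and all }y\in\mathcal U_i.
\label{eqn:embed}
\end{align}

Choose all signs independently and uniformly. By \cite[Theorem~5.39]{vershynin}, a $p_0\times d$ matrix with independent isotropic subgaussian rows has smallest singular value at least $\sqrt{p_0}-c_1\sqrt d-s$ with probability at least $1-2e^{-c_2s^2}$. The constants depend only on the subgaussian norm of the rows, which for projections of sign vectors is bounded by an absolute constant. Apply this in an orthonormal basis of $\mathcal U_i$, with $s=\sqrt{p_0}/4$ and $p_0\ge16c_1^2D$. Then \eqref{eqn:embed} fails for a given $i$ with probability at most $2e^{-c_2p_0/16}$.

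This event is independent of the collection of events at nodes more than $2L+2$ steps away. By the Lov\'asz local lemma \cite[Ch.~5]{as}, all failures can be avoided provided that
\begin{align*}
  e\cdot2e^{-c_2p_0/16}\cdot D^{2L+2}\le1.
\end{align*}
This holds for some $p_0\le CD$, which proves the claim.

The excitation consists of stages $l=0,\ldots,L$ with $p_0$ pulses each. Before stage $l\ge1$, fit an intermediate model $(A',B')$. Put $G_l:=A^{l-1}B$ and $G'_l:=(A')^{l-1}B'$, with $G_0=G_0':=I$. In stage $l$, use sign vectors satisfying \eqref{eqn:embed} for
\begin{align*}
  \mathcal U_i:=\left\{\eta\,G'_l\diag(a)\;:\;\eta_j=0\text{ whenever }M_{ij}=0\right\}.
\end{align*}
The controller knows these subspaces.

By \eqref{eqn:profile}, $a$ is strictly positive on every connected component that contains an informed node. Work in such a component and put $\xi_i:=\kappa^2b_i/(ga_i)$. Write $\lesssim$ for an inequality that holds up to a factor $D^C$, independently of $g$. By \eqref{eqn:profile}, each of $a$, $b$ and $\xi$ changes by at most such a factor between nodes at distance at most $L+1$.

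We show by induction over $l$ that every model fitted after stage $l$ satisfies
\begin{align}
  |e_i^\top E_l|\lesssim\xi_i\quad\text{for all }i.
\label{eqn:rows}
\end{align}
For such a model, $e_i^\top E_l=\eta G_l$, where $\eta$ is row $i$ of $B-\hat B$ if $l=0$ and of $A-\hat A$ otherwise. We have
\begin{align}
  |\eta(G_l-G_l')|\lesssim\xi_i.
\label{eqn:GG}
\end{align}
This is trivial for $l=0$. For $l\ge1$ it follows from \eqref{eqn:tel1} and the induction hypothesis, both applied to $(A',B')$.

The vectors $\eta G_l$ and $\eta G_l'$ are supported within distance $L+1$ of $i$. Hence \eqref{eqn:query} and \eqref{eqn:GG} give $|\eta G_l'\diag(a)v_c|\lesssim\xi_ia_i$ for every pulse in stage $l$. By \eqref{eqn:embed}, $|\eta G_l'\diag(a)|\lesssim\xi_ia_i$, so $|\eta G_l'|\lesssim\xi_i$. Together with \eqref{eqn:GG}, this proves \eqref{eqn:rows}.

At informed nodes, $\xi_i\le2\kappa^2/g$. Since $E_l$ has at most $D^{L+1}$ nonzero entries in each row and column, the final model satisfies $\|\Pi E_l\|\lesssim1/g$. So \eqref{eqn:accurate} holds with a ratio $g=D^C\ge\kappa$, and then $\log\Lambda\le CD\log D$. By \eqref{eqn:w2}, Lemma~\ref{lem:period} applies with $1/\theta\le C\log D$. This proves \eqref{eqn:graph}.

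\emph{Lower bound for every graph.} Let row $i$ of $M$ have $D$ ones. Let $u_0,\ldots,u_{D-2}$ be the response of a given controller to $x_t=2^te_i$. There is a unit vector $y$, supported where row $i$ equals one, that is orthogonal to all these inputs. With $A=2e_ie_i^\top$, $B=e_iy^\top$ and $w=0$, the closed loop has $|x_{D-1}|=2^{D-1}$. The feedback $K=-B^\top A$ gives $A+BK=0$ and cost at most $5|x_0|^2$. As $\|[A\;\,B]\|^2\le5$, \eqref{eqn:member} shows that the plant is in $\mathcal M_\beta(M)$ for $\beta\ge6$.

\emph{Lower bound for trees.} Take a rooted $q$-ary tree of depth $h\ge2$, with $4^h\ge q^q$. Attach $q$ extra leaves to each node except the root. Then $D=2q+2$. For a path $i_0,\ldots,i_h$ from the root in the $q$-ary tree, consider the plant
\begin{align*}
  A&=2\sum_{j=1}^he_{i_j}e_{i_{j-1}}^\top,&B&=\sum_{j=1}^he_{i_j}y_j^\top,
\end{align*}
where $y_j$ is a unit vector supported on the extra leaves of $i_j$. The feedback $K=-B^\top A$ shows, as above, that this plant is in $\mathcal M_\beta(M)$.

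Fix a controller, let $x_0=e_{i_0}$, and construct the plant recursively. Once $u_{j-1}$ has been chosen, draw $i_j$ uniformly among the $q$ children of $i_{j-1}$. Choose $y_j$ orthogonal to the at most $q-1$ inputs $u_t$ with $j-q<t<j$. Set $w_t^{i_j}:=-y_j^\top u_t$ for $t\le j-q$, and let all other disturbance components vanish.

Then $y_j^\top u_t+w_t^{i_j}=0$ for all $t<j$. Consequently $x_t$ is supported on $i_0,\ldots,i_t$ and is determined by the choices made up to $i_t$ and $y_t$. The recursion is therefore consistent, and $x_t^{i_t}=2^t$.

Given $i_0,\ldots,i_t$, the input $u_t$ is fixed, while any given node at depth at least $t+q$ lies on the path with probability at most $q^{-q}$. The sets of extra leaves are disjoint, so $\mathbf E|w_t|^2\le q^{-q}\,\mathbf E|u_t|^2$. With $U:=\mathbf E\sum_{t<h}|u_t|^2$, taking expectations in \eqref{eqn:gain} gives
\begin{align*}
  4^h+U\le\gamma^2\left(1+q^{-q}U\right).
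\end{align*}
Hence $\gamma^2\ge q^q$.
\end{pf*}

\begin{pf*}{Proof of Corollary~\ref{cor:robust}.}
In each period, freeze the plant at its initial value. Treat the deviation from it, together with $\Delta$, as part of the disturbance. Since $T\le\gamma$, the deviation at time $t$ has norm at most $|z_t|/(4\gamma)$. With $Z^2:=\sum_{s\le t}|z_s|^2$, Lemma~\ref{lem:period} gives
\begin{align*}
  Z\le\gamma\Big(|x_0|^2+\sum_{s<t}|w_s|^2\Big)^{1/2}+Z/2,
\end{align*}
and the claim follows.
\end{pf*}

\end{document}
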